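\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{A short proof of generalization bounds\\ for variational physics informed neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational physics-informed neural networks are trained on weak residuals of a differential equation.
Hashimoto and Iwata bounded their Rademacher complexity by lifting the differential operator to a linear operator on a direct sum of tensor spaces.
In this paper, we show that the lifting is unnecessary, because a weak residual is already linear in its test function.
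Testing against one random function and using $2ab\le a^2+b^2$ gives the linear and nonlinear bounds at once, and a change of variables gives their Koopman-based versions.
The bounds are recovered without loss for the parameter-independent constant that Hashimoto and Iwata supply.
We also show by counterexamples that their hypothesis on the Taylor remainder must be read in such a uniform way, and that two restriction factors in their Koopman-based bounds need correction.
\end{abstract}

\section{Introduction}
Physics-informed neural networks (PINNs) approximate solutions of differential equations by minimizing residuals~\cite{raissi}.
Their variational versions (VPINNs) first integrate the residual against test functions~\cite{kharazmi}.
Only finitely many test functions are seen in training, so one needs to know how the trained network behaves on the others.

Rademacher complexity is a standard tool for such questions~\cite{bm}.
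Hashimoto et al.~\cite{koopman1,koopman2} estimated it for deep networks by means of Koopman operators, and obtained bounds with determinants of the weights in the denominator.
Mohammadigohari et al.~\cite{multi} gave multitask versions.
For nonlinear equations, De Ryck et al.~\cite{wpinn} analyzed weak PINNs for scalar conservation laws, and Andre-Sloan et al.~\cite{ns} analyzed depth-two PINNs for the Navier--Stokes equations.

The closest work is that of Hashimoto and Iwata~\cite{hi}, who treat three general classes of differential operators (their Theorems 8, 9 and 11, with Koopman-based versions in Theorems 12--14).
For each nonlinear class they use a Taylor expansion to build a feature map into a direct sum of tensor powers.
They then appeal to the linear case, which rests on the Cauchy--Schwarz and Jensen inequalities, and import a norm estimate from~\cite{koopman2}.
We know of no other proof of these results.

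In this paper, we average the test functions before looking at the operator.
For random signs $\xi_n$ and any operator $\D$, linear or not,
\[
\frac1N\sum_{n=1}^N\xi_n\ip{p_n,\D(u)}=\ip{Z,\D(u)},\qquad Z=\frac1N\sum_{n=1}^N\xi_np_n .
\]
It therefore suffices to estimate a single weak residual, after which $2ab\le a^2+b^2$ separates $Z$ from $u$.
Each class of operators then takes one line.
No feature map or lifted operator is constructed, Taylor's formula is needed only in one real variable, and tensor norms appear only because the constants of~\cite{hi} are stated with them.
We also prove the norm estimate, so no result of~\cite{hi,koopman2} is assumed.

The tools are classical.
The separation step is the quadratic case of the Fenchel--Young argument of Kakade, Sridharan and Tewari~\cite{kst}, and Lemma~\ref{lem:main} is a form of the usual bound for linear classes~\cite{bm}.
Measuring a residual as a functional on the test space is standard in numerical analysis; see~\cite{rojas} for VPINNs.
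Moving the Taylor coefficients onto the test function is the idea of~\cite{hi}.

The statement to be proved needs some care.
The constant $F$ of~\cite{hi} bounds a vector whose remainder component depends on the network.
Their Remark 10 removes this dependence by an operator norm estimate, and with that constant we obtain their Theorems 9 and 11 exactly.
When the remainder component does not depend on the network, as for polynomial operators, we obtain them with every $F$ that their statements allow.
If, however, $F$ is only assumed to bound the vector for each network separately, these theorems are \emph{false}, already for $\D(u)=u'+\kappa u^2$.
The Koopman-based versions also need the two corrections listed in Remark~\ref{rem:koopman}.
Section~\ref{sec:counter} gives a counterexample for each of these three points.

\paragraph{Notations}
All spaces are real.
We write $\ip{p,f}=\int_\X p\cdot f$ for functions on a bounded domain $\X\subset\R^d$.
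An unmarked norm of a function is its $L^2$ norm on its domain; other unmarked norms are those of the ambient Hilbert space, or operator norms.
The symbol $\HH$ stands for either $L^2(\X,\R^{\tilde d})$ or $H^s(\X,\R^{\tilde d})$.
The norm of a network in~\cite{hi} can be read in either way, and we cover both.

\section{Preliminaries}
We fix the quantities in which the bounds are stated.

\subsection{Adjoints and Taylor's formula}
Let $A$ be an $i$-linear map from $H^s$ to functions on $\X$, and put $A[u]=A(u,\ldots,u)$.
We denote by $A^*p$ the element of the Hilbert tensor power $\HH^{\otimes i}$, with $\HH^{\otimes0}=\R$, whose inner product with $h_1\otimes\cdots\otimes h_i$ is $\ip{p,A(h_1,\ldots,h_i)}$ for all $h_1,\ldots,h_i\in H^s$.
Any hypothesis bounding $A^*p$ includes its existence.
It is unique because $H^s$ is dense in $\HH$, it is linear in $p$, and
\begin{equation}\label{eq:adj}
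\ip{p,A[u]}\le\|A^*p\|\,\|u\|_\HH^i .
\end{equation}

For $r\ge1$ and $\psi\in C^r[0,1]$, Taylor's formula reads
\[
\psi(1)=\sum_{i=0}^r\frac{\psi^{(i)}(0)}{i!}+\int_0^1\frac{(1-t)^{r-1}}{(r-1)!}\big(\psi^{(r)}(t)-\psi^{(r)}(0)\big)\,dt .
\]
If $\Phi$ is a $C^r$ map between Hilbert spaces, the choice $\psi(t)=\ip{p,\Phi(tu)}$ gives
\begin{equation}\label{eq:taylor}
\ip{p,\Phi(u)}=\sum_{i=0}^r\frac1{i!}\ip{p,\Phi^{(i)}(0)[u]}+\ip{p,S_\Phi(u)[u]},
\end{equation}
where $S_\Phi(u)=\int_0^1\frac{(1-t)^{r-1}}{(r-1)!}(\Phi^{(r)}(tu)-\Phi^{(r)}(0))\,dt$.
This is the remainder called $S(0,u)$ in~\cite{hi}.

\subsection{Koopman operator and the norm of a network}\label{sec:net}
Consider the network
\begin{equation}\label{eq:net}
u_\theta=v\circ W_L\circ\sigma_{L-1}\circ\cdots\circ\sigma_1\circ W_1,\qquad\theta=(W_1,\ldots,W_L),
\end{equation}
on $\X_0=\X$.
Here $W_l\in\R^{d_l\times d_{l-1}}$ is injective and maps $\X_{l-1}$ into $\tilde\X_l\subseteq\R^{d_l}$, and $\sigma_l$ maps $\tilde\X_l$ into $\X_l\subseteq\R^{d_l}$.
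All sets and maps are Borel.
As in~\cite{hi}, the Koopman operators $K_{\sigma_l}h=h\circ\sigma_l$ are assumed bounded from $L^2(\X_l)$ to $L^2(\tilde\X_l)$.

For a square integrable, vector-valued $h$ on $\tilde\X_L$, put $h_L=h$ and $h_l=h_{l+1}\circ W_{l+1}\circ\sigma_l$.
Define
\[
\alpha_l(h_l)=\frac{\|h_l\|_{L^2(W_l\X_{l-1})}}{\|h_l\|_{L^2(\tilde\X_l)}},\qquad
\Lambda_\theta(h)=\|h\|\prod_{l=1}^{L-1}\|K_{\sigma_l}\|\prod_{l=1}^L\frac{\alpha_l(h_l)}{(\det W_l^*W_l)^{1/4}} .
\]
The numerator of $\alpha_l$ uses Lebesgue measure on the range of $W_l$.
Whenever we write $\Lambda_\theta(h)$, these ratios are assumed finite, with $0/0=0$.
The following estimate is essentially that of~\cite{koopman2}.
Its proof is in Appendix~\ref{ap}.

\begin{lemma}\label{lem:norm}
We have $\|h\circ W_L\circ\sigma_{L-1}\circ\cdots\circ\sigma_1\circ W_1\|_{L^2(\X)}\le\Lambda_\theta(h)$.
\end{lemma}

\section{Problem setting}
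Let $\mathcal F$ be a ball centered at $0$ in $H^s(\X,\R^{\tilde d})$, let $\D:\mathcal F\to L^2(\X,\R^{\tilde d})$, and let $(u_\theta)_{\theta\in\Theta}$ be a nonempty family in $\mathcal F$.
Each collocation point $x_n$, $n=1,\ldots,N$, has a test function $p_n\in H^s(\X,\R^{\tilde d})$, and $\PP$ denotes the span of $p_1,\ldots,p_N$.
The variational model is $V_\theta(x_n)=\ip{p_n,\D(u_\theta)}$.
Its empirical Rademacher complexity is
\[
\hat R=\E\,\sup_{\theta\in\Theta}\frac1N\sum_{n=1}^N\xi_nV_\theta(x_n),
\]
where $\xi_1,\ldots,\xi_N$ are independent uniform signs.

\section{Generalization bounds}
All the bounds are instances of one lemma, which assumes no linearity or smoothness of $\D$.
Its short proof is in Appendix~\ref{ap}.
Throughout, $F>0$.

\begin{lemma}\label{lem:main}
Let $T_1,\ldots,T_J$ be linear maps from $\PP$ to Hilbert spaces, and let $m_1,\ldots,m_J:\Theta\to[0,\infty)$.
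Assume that $\sum_j\|T_jp_n\|^2\le F^2$ for all $n$, and that
\[
\ip{p,\D(u_\theta)}\le\sum_j\|T_jp\|\,m_j(\theta)\qquad(p\in\PP,\ \theta\in\Theta).
\]
Then
\[
\hat R\le\frac F{\sqrt N}\sup_{\theta\in\Theta}\Big(\sum_jm_j(\theta)^2\Big)^{1/2}.
\]
\end{lemma}

\subsection{Linear case}
For linear $\D$, inequality~\eqref{eq:adj} says that $\ip{p,\D u_\theta}\le\|\D^*p\|\,\|u_\theta\|_\HH$.
Lemma~\ref{lem:main} with $J=1$ gives \cite[Theorem 8]{hi}.

\begin{theorem}\label{thm:lin}
Assume that $\D$ is linear and $\|\D^*p_n\|\le F$ for all $n$.
Then $\hat R\le FN^{-1/2}\sup_\theta\|u_\theta\|_\HH$.
\end{theorem}

\subsection{Polynomial case}\label{sec:poly}
Let $\D(u)=g\circ u+\tilde\D(u)$, where $g:\R^{\tilde d}\to\R^{\tilde d}$ and $\tilde\D\in C^r(\mathcal F,L^2)$.
Put $A_i=\tilde\D^{(i)}(0)/i!$ and $R_\theta=S_{\tilde\D}(u_\theta)$.
We call a linear map $T$ from $\PP$ to a Hilbert space a \emph{majorant} if
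\[
\|R_\theta^*p\|\le\|Tp\|\qquad(p\in\PP,\ \theta\in\Theta).
\]
Under the assumption $\|R_\theta\|_{\HH^{\otimes r}\to L^2}\le\epsilon$ of~\cite{hi}, the map $Tp=\epsilon p\in L^2$ is a majorant.
By \eqref{eq:taylor} and \eqref{eq:adj},
\begin{equation}\label{eq:poly}
\ip{p,\D(u_\theta)}\le\sum_{i=0}^r\|A_i^*p\|\,\|u_\theta\|_\HH^i+\|Tp\|\,\|u_\theta\|_\HH^r+\|p\|\,\|g\circ u_\theta\| .
\end{equation}
This is the estimate required by Lemma~\ref{lem:main}, so we have proved the main theorem.

\begin{theorem}\label{thm:poly}
Let $T$ be a majorant, and assume that
\begin{equation}\label{eq:F}
\sum_{i=0}^r\|A_i^*p_n\|^2+\|Tp_n\|^2+\|p_n\|^2\le F^2\qquad(n=1,\ldots,N).
\end{equation}
Then
\begin{equation}\label{eq:bound}
\hat R\le\frac F{\sqrt N}\sup_{\theta\in\Theta}\Big(\sum_{i=0}^r\|u_\theta\|_\HH^{2i}+\|u_\theta\|_\HH^{2r}+\|g\circ u_\theta\|^2\Big)^{1/2}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:F}
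Inequality~\eqref{eq:bound} is the conclusion of \cite[Theorem 9]{hi}.
We take its Taylor coefficients to be those of $\tilde\D$, as in the derivation there.
Its hypotheses are $\|R_\theta\|\le\epsilon$ and
\begin{equation}\label{eq:printed}
\sum_{i=0}^r\|A_i^*p_n\|^2+\|R_\theta^*p_n\|^2+\|p_n\|^2\le F^2 .
\end{equation}
\begin{enumerate}
\item[(a)] For $Tp=\epsilon p$, the left side of \eqref{eq:F} is exactly the expression by which \cite[Remark 10]{hi} makes $F$ independent of $\theta$.
\item[(b)] If the vectors $R_\theta^*p_n$ do not depend on $\theta$, then $T=R_\theta^*$ is a majorant and \eqref{eq:F} is \eqref{eq:printed} itself.
This includes every polynomial $\tilde\D$ of degree at most $r$, for which $R_\theta=0$.
\item[(c)] Suppose only that $\|R_\theta\|\le\epsilon$ and \eqref{eq:printed} hold for each $\theta$.
Take $Tp=\epsilon p$ in \eqref{eq:poly} and merge the last two terms.
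Lemma~\ref{lem:main} gives
\[
\hat R\le\frac F{\sqrt N}\sup_{\theta\in\Theta}\Big(\sum_{i=0}^r\|u_\theta\|_\HH^{2i}+\big(\epsilon\|u_\theta\|_\HH^r+\|g\circ u_\theta\|\big)^2\Big)^{1/2}.
\]
This implies \eqref{eq:bound} when $g=0$ and $\epsilon\le1$, and always implies it up to the factor $\sqrt{1+\epsilon^2}$.
By Subsection~\ref{sec:riccati}, no absolute constant can replace that factor.
\end{enumerate}
\end{remark}

\subsection{Nonlinear transformation of a linear differential operator}\label{sec:nonlin}
Let $\D(u)=g\circ\tilde\D u$, where $\tilde\D:H^s\to L^2(\X,\R^{\hat d})$ is bounded and linear and $g\in C^r(\R^{\hat d},\R^{\tilde d})$.
Now put
\begin{align*}
A_i(h_1,\ldots,h_i)(y)&=\tfrac1{i!}\,g^{(i)}(0)\big(\tilde\D h_1(y),\ldots,\tilde\D h_i(y)\big),\\
R_\theta(h_1,\ldots,h_r)(y)&=S_g\big(\tilde\D u_\theta(y)\big)\big(\tilde\D h_1(y),\ldots,\tilde\D h_r(y)\big).
\end{align*}
The vectors $A_i^*p_n$ and $R_\theta^*p_n$ are the components of the vector $\mathbb D_{x_n}$ in \cite[Theorem 11]{hi}.
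Apply \eqref{eq:taylor} to $g$ at each point, integrate, and use \eqref{eq:adj}.
For any majorant $T$ of these $R_\theta$, this gives
\[
\ip{p,\D(u_\theta)}\le\sum_{i=0}^r\|A_i^*p\|\,\|u_\theta\|_\HH^i+\|Tp\|\,\|u_\theta\|_\HH^r ,
\]
and Lemma~\ref{lem:main} applies again.

\begin{theorem}\label{thm:nonlin}
Let $T$ be a majorant with $\sum_{i=0}^r\|A_i^*p_n\|^2+\|Tp_n\|^2\le F^2$ for all $n$.
Then
\[
\hat R\le\frac F{\sqrt N}\sup_{\theta\in\Theta}\Big(\sum_{i=0}^r\|u_\theta\|_\HH^{2i}+\|u_\theta\|_\HH^{2r}\Big)^{1/2}.
\]
\end{theorem}

As before, $T=R_\theta^*$ is allowed when it does not depend on $\theta$.
If $\|S_g(\tilde\D u_\theta(y))\|\le\epsilon$ for all $\theta$ and $y$, the estimate of \cite[Remark 10]{hi} corresponds to $Tp=\epsilon c_rp$.
Here $c_r$, assumed finite for this choice, is the norm of the map $h_1\otimes\cdots\otimes h_r\mapsto\tilde\D h_1(\cdot)\otimes\cdots\otimes\tilde\D h_r(\cdot)$ from $\HH^{\otimes r}$ to $L^2$, written $P^r\tilde\D^{\otimes r}$ in~\cite{hi}.
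Indeed, $R_\theta$ is this map followed by a multiplication operator of norm at most $\epsilon$.

\subsection{Application of Koopman-based bounds}
Let $\HH=L^2$, and let $\Theta$ be any set of parameters for the network~\eqref{eq:net}, for instance one defined by lower bounds on $\det W_l^*W_l$.
Lemma~\ref{lem:norm} gives $\|u_\theta\|\le\Lambda_\theta(v)$ and $\|g\circ u_\theta\|\le\Lambda_\theta(g\circ v)$.
Substitution yields the following.

\begin{theorem}\label{thm:koopman}
Under the assumptions of Theorems \ref{thm:lin}, \ref{thm:poly} and \ref{thm:nonlin}, respectively,
\begin{align*}
\hat R&\le\frac F{\sqrt N}\sup_{\theta\in\Theta}\Lambda_\theta(v),\\
\hat R&\le\frac F{\sqrt N}\sup_{\theta\in\Theta}\Big(\sum_{i=0}^r\Lambda_\theta(v)^{2i}+\Lambda_\theta(v)^{2r}+\Lambda_\theta(g\circ v)^2\Big)^{1/2},\\
\hat R&\le\frac F{\sqrt N}\sup_{\theta\in\Theta}\Big(\sum_{i=0}^r\Lambda_\theta(v)^{2i}+\Lambda_\theta(v)^{2r}\Big)^{1/2}.
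\end{align*}
\end{theorem}

\begin{remark}\label{rem:koopman}
These are the bounds of \cite[Theorems 12--14]{hi}, with two corrections.
First, the factor $\alpha_L$ is absent there.
It is at most $1$ when $W_L$ is square, and can then be dropped.
Second, writing $f_l$ for the functions $h_l$ built from $h=v$, the term containing $g\circ v$ is printed there with $\alpha_l(f_l)$, whereas $\Lambda_\theta(g\circ v)$ has $\alpha_l(g\circ f_l)$.
Subsection~\ref{sec:alpha} shows that the bounds can fail without either correction.
\end{remark}

\begin{example}
Lemma~\ref{lem:main} also reaches operators for which the lifting is unavailable in $L^2$.
A local multilinear term of degree $i\ge2$, such as convection, vanishes when its first two arguments have disjoint supports.
A kernel $A_i^*p_n\in L^2(\X^i)$ must then vanish almost everywhere off $\{y_1=y_2\}$, so it exists only if it is zero.
Suppose instead that
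\[
\D(u)=\sum_{|\beta|\le s}\partial^\beta(G_\beta\circ u),\qquad G_\beta\circ u_\theta\in H^{|\beta|},\qquad p_n\in C_c^\infty(\X).
\]
The Navier--Stokes system in conservative form has this shape.
Integration by parts gives $\ip{p,\D(u_\theta)}\le\sum_\beta\|\partial^\beta p\|\,\|G_\beta\circ u_\theta\|$.
With $G=(G_\beta)_\beta$, Lemmas \ref{lem:main} and \ref{lem:norm} yield
\[
\hat R\le\frac{\max_n\|p_n\|_{H^s}}{\sqrt N}\,\sup_{\theta\in\Theta}\Lambda_\theta(G\circ v).
\]
No expansion is used, and the power of the determinants does not grow with the degree of $G$.
\end{example}

\section{Counterexamples}\label{sec:counter}
This section is not needed for the proofs.
It justifies our departures from the printed statements of~\cite{hi}.

\subsection{Dependence of the remainder on the network}\label{sec:riccati}
The linear argument in~\cite{hi} takes $\|\sum_n\xi_n\mathbb D_{x_n}\|$ outside the supremum over $\theta$.
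That step is unavailable when $\mathbb D_{x_n}$ contains $R_\theta^*p_n$.
We show that \eqref{eq:bound} can fail although \eqref{eq:printed} holds for every $\theta$, both for $\HH=L^2$ and for $\HH=H^1$.

Fix $\phi\in C_c^\infty(0,1)$ with $\|\phi\|=1$.
Given $N$, put $m=2^{N+1}$, $\X=(0,m+1)$, and $v(y)=\phi(y-m)$ on $\R$.
Consider the one-layer networks $u_w(x)=v(wx)$ with $w\in\Theta=[1,2]$.
Then $\|u_w\|^2=1/w$, and $\|u_w\|_\HH^2\le c$, where $c=1$ for $L^2$ and $c=1+2\|\phi'\|^2$ for $H^1$.

For each integer $k$ with $2^N<k\le m$, the support of $u_{m/k}$ lies in $(k,k+1)$.
Label these $2^N$ weights as $w_\tau$, $\tau\in\{-1,1\}^N$.
The supports are disjoint, so we can choose $p_n\in C_c^\infty(\X)$ with $|p_n|\le1$ and $p_n=\tau_n$ on the support of $u_{w_\tau}$ for every $\tau$.
Let
\[
\D(u)=u'+\kappa u^2,\qquad\kappa=\max_n\|p_n\|_{H^1}.
\]
This is a smooth map from $H^1$ to $L^2$.
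In Subsection~\ref{sec:poly}, take $g=0$ and $r=1$.
Then $A_0=0$, $A_1h=h'$ and $R_wh=\kappa u_wh$.
For either choice of $\HH$,
\[
\|R_w\|\le\kappa\|\phi\|_\infty,\qquad\|A_1^*p_n\|\le\|p_n'\|,\qquad\|R_w^*p_n\|\le\kappa\|u_wp_n\|\le\kappa .
\]
Thus \eqref{eq:printed} holds for all $w$ and $n$ with $F=\sqrt2\,\kappa$, and the right side of \eqref{eq:bound} is at most $\kappa\sqrt{2(1+2c)/N}$.
On the other hand,
\[
V_{w_\tau}(x_n)=\tau_n\int_\X\big(u_{w_\tau}'+\kappa u_{w_\tau}^2\big)=\frac{\kappa\tau_n}{w_\tau}.
\]
Choosing $\tau=(\xi_1,\ldots,\xi_N)$ gives $\hat R\ge\kappa/2$.
So \eqref{eq:bound} fails for $N>8(1+2c)$, by a factor that tends to infinity with $N$.
For $\HH=L^2$, it fails at $N=25$.

The same operator fits Subsection~\ref{sec:nonlin}, with $\tilde\D u=(u,u')$, $g(a,b)=b+\kappa a^2$, and the same $A_i$ and $R_w$.
Moreover, the Koopman factor is $\|v\|/\sqrt w=\|u_w\|$.
Hence Theorems 9, 11, 13 and 14 of~\cite{hi} all fail on this family under the network-by-network reading of $F$.
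The $L^2$ estimates are unchanged if $\Theta$ is enlarged to $\{|w|\ge1\}$.

\subsection{The restriction factors}\label{sec:alpha}
In both examples $\X=(0,1)$ and $N=1$, the other domains are whole Euclidean spaces, and there is no Taylor remainder.
Fix $q\in C_c^\infty(1/2,1)$ with $q\ge0$ and $\int q=1$, and $\chi\in C_c^\infty(-2,2)$ with $\chi=1$ on $[-1,1]$.

For the first correction, take $L=1$, $W_1=\pm(1,0)^\top$, $v(y)=\chi(y_1)\chi(y_2/\delta)\,y$, $\D u=u'$, $p_1=(q,0)$ and $F=\|q'\|$.
Then $u_\theta(x)=\pm(x,0)$, so $\hat R=1$.
Without $\alpha_L$, the bound would be $F\|v\|$, which tends to $0$ with $\delta$.

For the second, take $L=2$, $W_1,W_2\in\{-1,1\}$, $\sigma_1=\mathrm{id}$, $\D(u)=u'+g\circ u$, $r=1$, $p_1=q$ and $F=\|q\|_{H^1}$.
Let $g=\kappa g_0$, where $\kappa>0$ and $g_0$ is smooth, odd, zero on $[-1/2,1/2]$ and positive on $(1/2,\infty)$.
Let $v(y)=y\chi(y)+b(y)$, where $b\in C_c^\infty(2,\infty)$ and $|b|\le1/2$.
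Since $g\circ v$ does not depend on $b$, we can choose $b$ so that $\|v\|\ge\|g\circ v\|$.
Now $u_\theta(x)=\pm x$ and $\alpha_1(f_1)\le1/\|v\|$.
Every Koopman factor in the printed bound is therefore at most $1$, and that bound is at most $2F$.
But $\hat R=1+\kappa\int qg_0$ tends to infinity with $\kappa$.

\section{Conclusion and limitation}
We derived the bounds of Hashimoto and Iwata from the linearity of a weak residual in its test function, one scalar inequality, and a change of variables.
We did not prove the most literal reading of their statements, because it is false.
Remarks \ref{rem:F} and \ref{rem:koopman} give the exact differences.

Like the original bounds, ours deteriorate as the test functions approach point masses.
They do not give a bound for PINNs in strong form.

\appendix
\section{Proofs}\label{ap}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
The substitution $y=W_lx$ multiplies volume by $(\det W_l^*W_l)^{1/2}$.
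Hence, by the definitions of $\alpha_l$ and $K_{\sigma_l}$,
\[
\|h_l\circ W_l\|_{L^2(\X_{l-1})}=\frac{\alpha_l(h_l)\,\|h_l\|}{(\det W_l^*W_l)^{1/4}},\qquad
\|h_l\|\le\|K_{\sigma_l}\|\,\|h_{l+1}\circ W_{l+1}\|_{L^2(\X_l)},
\]
for $l\le L$ and $l<L$, respectively.
Using these alternately from $l=1$ to $l=L$ gives $\|h_1\circ W_1\|_{L^2(\X)}\le\Lambda_\theta(h)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $Z=\frac1N\sum_n\xi_np_n$ and $M^2=\sup_\theta\sum_jm_j(\theta)^2$, which we may assume finite.
For every $\lambda>0$ and every $\theta$,
\[
\frac1N\sum_n\xi_nV_\theta(x_n)=\ip{Z,\D(u_\theta)}\le\sum_j\|T_jZ\|\,m_j(\theta)\le\frac\lambda2\sum_j\|T_jZ\|^2+\frac{M^2}{2\lambda}.
\]
The right side does not involve $\theta$.
Since the signs are orthonormal, $\E\|T_jZ\|^2=N^{-2}\sum_n\|T_jp_n\|^2$.
Thus $\hat R\le\lambda F^2/(2N)+M^2/(2\lambda)$, and the infimum over $\lambda$ is $FM/\sqrt N$.
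\end{proof}

\end{document}
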